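\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\cmaelcd}{\textbf{CMAEL(CD)}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Poss}{\widehat{\mathbf{K}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\vp}{\varphi}
\newcommand{\send}{\mathsf{send}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\lft}{\triangleleft}

\begin{document}

\title{Common knowledge in asynchronous message-passing systems
  is not recursively axiomatizable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We interpret the coalitional epistemic logic \cmaelcd, which has no
  temporal operators, in the asynchronous message-passing systems of
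  Fagin, Halpern, Moses, and Vardi. For any fixed number of agents, at
  least two, we prove that validity is $\Pi^1_1$-complete. One
  occurrence of common knowledge, together with the individual
  knowledge of two agents, suffices for hardness. The valid formulae
  are not recursively enumerable even over finite systems with FIFO
  channels, blocking receives, and messages without content. By
  contrast, every formula without common knowledge that has a Kripke
  model is satisfiable in such a finite system, provided that systems
  may have an unobserved environment.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Epistemic logic is used to specify what the processes of a distributed
system must know and what they must not know (\cite{FHMV95},
\cite{HM90}). With the design of such systems in view, Goranko and
Shkatov \cite{GS09} studied constructive satisfiability for the logic
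\cmaelcd, which has operators of common and distributed knowledge for
all coalitions. Their tableau procedure, revised in \cite{AGS13},
decides in exponential time whether a specification has a Kripke
model.

A designer, however, needs a protocol, and a Kripke model need not
come from one. Fagin, Halpern, and Vardi \cite{FHV92} showed that
assumptions about communication can make some states of knowledge
unattainable, and so give rise to new axioms. In this paper we ask
which specifications can be met in \emph{asynchronous message-passing
  (a.m.p.) systems} (\cite{CM86}, \cite{FHMV95}). In these systems
each process performs one event at a time and remembers its own
events, its protocol determines which sends and receives it may
perform next, and messages may be delayed arbitrarily. Halpern, van
der Meyden, and Vardi \cite[Section~7]{HMV04}, referring to
\cite[Exercise~8.8]{FHMV95}, point out that a.m.p.\ systems require
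extra axioms, and record their complete axiomatization as an open
question.

We answer this question in the negative for every language that
contains individual and common knowledge, whether or not it has
temporal operators. For any fixed set of at least two agents, we prove
the following.
\begin{enumerate}
\item Validity of \cmaelcd-formulae in a.m.p.\ systems is
  $\Pi^1_1$-complete. Hardness holds for formulae $\C \vp \to \neg
  \psi$ in which $\vp$ and $\psi$ use only the individual knowledge of
  two agents and have modal depth one and two, respectively
  (Theorem~\ref{thm:main}).
\item Validity is not recursively enumerable in any class of a.m.p.\
  systems that contains the \emph{plain} ones
  (Theorem~\ref{thm:classes}). Plain systems are finite, and their
  processes run straight-line programs that exchange contentless
  messages in FIFO order. In particular, no algorithm decides whether
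  a specification has a finite implementation.
\item A formula without common knowledge has a Kripke model iff it is
  satisfiable in a plain system, where systems may have an unobserved
  environment (Theorem~\ref{thm:cfree}). For these formulae,
  therefore, the known decision procedures do decide
  implementability.
\end{enumerate}

One might have expected common knowledge to be harmless here. In an
a.m.p.\ system it can be neither gained nor lost (\cite{CM86},
\cite{FHMV95}), and $\C \vp$ just says that $\vp$ is an invariant.
Halpern and Vardi \cite{HV89} proved $\Pi^1_1$-completeness for common
knowledge with perfect recall, but their reduction describes
computations by means of temporal operators. Logics of asynchronous
announcements, such as that of \cite{KMS19}, likewise have operators
for the passage from one state to the next. Our formulae cannot refer
to time, events, or messages. Instead, the computation is carried by
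the histories which the processes must have gone through in order to
reach a given state of knowledge.

The paper is organized as follows. Section~\ref{sec:syntax} defines
the language and the systems, and Section~\ref{sec:cfree} treats
formulae without common knowledge. Section~\ref{sec:neighbours}
isolates the properties of a.m.p.\ systems on which the lower bounds
rest. We describe the reduction in Section~\ref{sec:encoding}, and in
Section~\ref{sec:correct} we prove it correct and derive the
complexity results. The Appendix shows the basic mechanism on a small
example.

\section{Syntax and semantics of \cmaelcd\ over a.m.p.\ systems}
\label{sec:syntax}

Fix a finite set $\Sigma$ of at least two agents. Formulae are given
by
\[
\vp := P \mid \neg \vp \mid (\vp_1 \wedge \vp_2) \mid \D_A \vp \mid
\C_A \vp ,
\]
where $P$ ranges over a countably infinite set of atoms and $A$ over
the non-empty subsets of $\Sigma$. We write $\K_a$ for $\D_{\{a\}}$
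and $\Poss_a$ for $\neg \K_a \neg$.

A \emph{model} consists of a non-empty set of states, an equivalence
relation $R_a$ on it for each $a \in \Sigma$, and a valuation of the
atoms. The operator $\D_A$ is the box modality of $\bigcap_{a \in A}
R_a$, and $\C_A$ is the box modality of the transitive closure of
$\bigcup_{a \in A} R_a$.

Our definition of systems follows \cite[Chapter~4]{FHMV95}, with
events taken one at a time and the environment made explicit. An
\emph{event} of an agent is $\send(\mu,b)$ (sending the message $\mu$
to $b$), $\rec(\mu,b)$ (receiving $\mu$ from $b$), or an internal
event. A \emph{history} is an \emph{initial state} followed by a
finite sequence of distinct events. A \emph{protocol} assigns to each
agent $a$ a non-empty set $V_a$ of histories that is closed under
non-empty prefixes.

\begin{definition}
  \label{def:amp}
  Let $(V_a)_{a \in \Sigma}$ be a protocol and $E$ a non-empty set of
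  environment states. A \emph{run} is an infinite sequence of tuples
  $(e,(x_a)_{a \in \Sigma}) \in E \times \prod_a V_a$ such that:
  \begin{enumerate}
  \item in the first tuple, every $x_a$ is an initial state;
  \item from one tuple to the next, every $x_a$ is either unchanged or
    extended by one event;
  \item in every tuple, if $x_a$ contains $\rec(\mu,b)$, then $x_b$
    contains $\send(\mu,a)$.
  \end{enumerate}
  The tuples that occur in runs are the \emph{global states}. An
  \emph{a.m.p.\ system} is a model whose states are all the global
  states of some protocol and some $E$, in which $R_a$ relates the
  tuples with the same $x_a$. The valuation is arbitrary. The system
  is \emph{finite} if $E$ and all the $V_a$ are finite.
\end{definition}

The environment is unconstrained and nobody observes it. We need it
only for Theorem~\ref{thm:cfree}, since without it $\vp \to \D_\Sigma
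\vp$ would be valid. The systems built for our lower bounds have a
single environment state.

\begin{definition}
  A finite a.m.p.\ system is \emph{plain} if it has no internal events
  and:
  \begin{enumerate}
  \item the histories of an agent that have a given initial state are
    the prefixes of a single history, called its \emph{program};
  \item in every program, the messages sent to any one agent are
    $1,2,3,\ldots$ in this order, and so are the messages received
    from any one agent.
  \end{enumerate}
\end{definition}

Thus, a plain program only fixes the order in which an agent sends and
awaits signals. Note that a system with FIFO channels can be regarded
as an a.m.p.\ system, by tagging each send and each receive with its
serial number on the channel. In this sense all plain systems are FIFO
systems.

The following facts are well known (\cite{CM86}, \cite{FHMV95}).

\begin{lemma}
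  \label{lm:serial}
  In an a.m.p.\ system:
  \begin{enumerate}
  \item every tuple whose histories are initial states is a global
    state;
  \item every global state occurs in a run in which each step changes
    at most one component;
  \item if $|A| \geq 2$, then $\C_A \vp$ holds at a global state iff
    $\vp$ holds at all global states.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (1), take a constant run. For (2), split each step of a run into
  single changes, putting the receives last. By (1) and (2), any two
  global states are joined by a sequence of global states in which
  consecutive members differ in one component. Such members are
  $R_a$-related for some $a \in A$, which gives (3).
\end{proof}

\section{Equivalence of models and systems without common knowledge}
\label{sec:cfree}

The initial states of the agents are independent of each other. Our
first lemma shows that a plain protocol can nevertheless filter out
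unwanted pairs of initial states, by letting them deadlock. We use it
again in Section~\ref{sec:correct}.

Let $X_a$, for $a \in \Sigma$, be disjoint non-empty sets, and let
$\sim$ be a symmetric relation between elements of different $X_a$.
Call a tuple $(s_a) \in \prod_a X_a$ \emph{matched} if $s_a \sim s_b$
for all $a \neq b$.

\begin{lemma}
  \label{lm:filter}
  Let the $X_a$ be finite and let $k \geq 1$. There is a plain
  protocol in which $X_a$ is the set of initial states of $a$, and in
  which every history has a \emph{level} in $\{0,\ldots,k\}$, such
  that:
  \begin{enumerate}
  \item the levels in a global state differ by at most one;
  \item from every matched tuple there is a run in which all agents
    complete their programs, and complete programs have level $k$;
  \item if some level in a global state $g$ is positive, then the
    tuple $(s_a)$ of initial states of $g$ is matched; moreover, for
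    every matched $(s'_a)$ there is a global state with initial states
    $(s'_a)$ in which each agent $a$ with $s'_a = s_a$ has the same
    history as in $g$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  List the pairs $\{s,s'\}$ with $s \in X_a$, $s' \in X_b$, $a \neq
  b$, and $s \not\sim s'$. Each pair gives a \emph{test}, in which $a$
  and $b$ send each other one message. Agent $a$ receives before
  sending if its initial state is $s$, and sends before receiving
  otherwise. Agent $b$ does the same with respect to $s'$.

  The program of an agent consists of the tests in which it takes
  part, in the order of the list, followed by $k$ \emph{rounds}. In a
  round it sends a message to each other agent and then receives a
  message from each, in a fixed order. The messages on each channel
  are numbered consecutively; this numbering does not depend on the
  initial states. The level of a history is the number of rounds it
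  has completed.

  An agent that has completed round $t \geq 1$ has received everyone's
  message of that round. So everyone has completed all tests and $t-1$
  rounds, which gives (1). If the initial tuple is matched, then in
  each test at least one party sends first. The tests can then be run
  one after another, followed by the rounds, which gives (2).

  A test in which both parties receive first cannot be completed.
  Hence the tuple $(s_a)$ in (3) is matched. To obtain the second
  claim of (3), run all tests from $(s'_a)$, and then repeat the
  events of the rounds as they occur in a run leading to $g$. These
  events do not depend on the initial states.
\end{proof}

To apply the lemma we need finite models in which pairwise consistency
of local states implies their joint consistency. We obtain them from
tree unraveling, as used in \cite{FHV92} and \cite{GS09}, and from
Hodkinson's theorem \cite{Hod02} that every satisfiable sentence of
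the loosely guarded fragment of first-order logic has a finite model.
In that fragment, quantifiers are relativized to conjunctions of atoms
that contain all the variables concerned and in which each quantified
variable occurs together with each other variable in some atom.

\begin{lemma}
  \label{lm:helly}
  Let $\theta$ be a satisfiable formula without common knowledge.
  There are finite sets $X_a$, a relation $\sim$ as above, a finite
  model satisfying $\theta$, and a map $s \mapsto (s_a)_{a \in
    \Sigma}$ from its states onto the matched tuples, such that $s R_a
  t$ iff $s_a = t_a$.
\end{lemma}

\begin{proof}
  We first ignore finiteness. Let $\theta$ hold at a state $s^0$.
  Consider the tree of all sequences $s^0 A_1 s^1 \ldots A_l s^l$ in
  which $s^{i-1} R_a s^i$ for all $a \in A_i$, and label the edge
  leading to such a node by $A_l$. Let two nodes be $a$-related if $a$
  belongs to every label on the path between them, and let a node have
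  the valuation of its last state. Two nodes are $a$-related for all
  $a \in A$ iff every label on that path includes $A$. So the map
  taking a node to its last state is a bounded morphism for every
  $\D_A$, and $\theta$ holds at the root.

  Let $X_a$ be a copy of the set of $a$-classes, and let $\sim$ relate
  the classes that intersect. The classes are subtrees, and finitely
  many pairwise intersecting subtrees of a tree have a common node.
  Hence every matched tuple is the tuple of classes of a node.

  Now order $\Sigma$ and write $\bar x$ for $(x_a)_{a \in \Sigma}$.
  Let $G(y,\bar x)$ say that $\bar x$ is the tuple of classes of the
  node $y$, and let $B_{ab}(x_a,x_b)$ say that $x_a \in X_a$, $x_b \in
  X_b$, and $x_a \sim x_b$. Put $B(\bar x) = \bigwedge_{a<b}
  B_{ab}(x_a,x_b)$. Translate formulae by $P^* = P(y)$ and $(\D_A
  \vp)^* = \forall y\, \forall (x_a)_{a \notin A}\, (G(y,\bar x) \to
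  \vp^*)$, commuting with the Boolean connectives. We have found a
  model of the loosely guarded sentence
  \[
  \forall y \bar x\, (G \to B) \ \wedge\ \forall \bar x\, (B \to
  \exists y\, G) \ \wedge\ \exists y \bar x\, (G \wedge \theta^*).
  \]
  Take a finite model of this sentence. Let the $X_a$ be disjoint
  copies of its domain, define $\sim$ by the $B_{ab}$, and take the
  tuples in $G$ as states. Let $R_a$ be equality of the coordinate
  $x_a$, and read the valuation off $y$. This model is as required.
\end{proof}

\begin{theorem}
  \label{thm:cfree}
  For a formula $\theta$ without common knowledge, the following are
  equivalent: $\theta$ is satisfiable in a model; $\theta$ is
  satisfiable in an a.m.p.\ system; $\theta$ is satisfiable in a plain
  system. Here systems have an environment, as in
  Definition~\ref{def:amp}.
\end{theorem}

\begin{proof}
  It suffices to derive the last statement from the first. Take the
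  model given by Lemma~\ref{lm:helly}, and apply Lemma~\ref{lm:filter}
  with $k$ greater than the modal depth of $\theta$. Let $E$ be the
  set of states of the model.

  To each global state $g$ with a matched initial tuple we assign a
  state $\rho(g)$ that has this tuple. We take the environment state
  of $g$ if it qualifies, and any such state otherwise. Give $g$ the
  valuation of $\rho(g)$, and give the other global states any
  valuation.

  We show by induction on $\vp$ that, if all levels in $g$ exceed the
  modal depth of $\vp$, then $g$ and $\rho(g)$ agree on $\vp$. Only
  the case $\vp = \D_A \chi$ needs an argument. Let $g'$ agree with
  $g$ on the histories of $A$. By Lemma~\ref{lm:filter}(1), all levels
  in $g'$ exceed the depth of $\chi$. So $\rho(g')$ is defined and
  agrees with $g'$ on $\chi$; it is also $R_a$-related to $\rho(g)$
  for all $a \in A$. Conversely, let $t$ be $R_a$-related to $\rho(g)$
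  for all $a \in A$. Lemma~\ref{lm:filter}(3) gives such a $g'$ with
  initial tuple $(t_a)$. Choosing $t$ as its environment state, we get
  $\rho(g') = t$. This completes the induction.

  By Lemma~\ref{lm:filter}(2), a state satisfying $\theta$ equals
  $\rho(g)$ for some $g$ in which all levels are $k$. Then $\theta$
  holds at $g$.
\end{proof}

\section{Neighbouring histories}
\label{sec:neighbours}

From now on we fix two distinct agents $a$ and $b$. Given an a.m.p.\
system, we consider only those histories of $a$ and $b$ that occur in
global states. A history of $a$ and a history of $b$ are
\emph{neighbours} if they occur in the same global state. We write
$N(x)$ for the set of neighbours of $x$. A \emph{walk} is a sequence
of at least two histories in which consecutive entries are neighbours.
If $x$ is not an initial state, then $x^-$ denotes $x$ without its
last event.

The first lemma is a form of the observation of Chandy and Misra
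\cite{CM86} that a process does not lose knowledge about others by
receiving, and does not gain it by sending.

\begin{lemma}
  \label{lm:nested}
  $N(x) \subseteq N(x^-)$ or $N(x^-) \subseteq N(x)$.
\end{lemma}

\begin{proof}
  If the last event of $x$ is a send, it can be performed at any
  global state containing $x^-$, and so $N(x^-) \subseteq N(x)$.
  Otherwise, take a run up to a global state containing $x$, and
  replace $x$ by $x^-$ throughout. No send has been removed, so the
  conditions of Definition~\ref{def:amp} still hold. Hence $N(x)
  \subseteq N(x^-)$.
\end{proof}

\begin{lemma}
  \label{lm:rewind}
  Every finite walk can be \emph{rewound}: there is a finite sequence
  of walks that leads from it to a walk of initial states, in which
  each step replaces one entry $x$ by $x^-$.
\end{lemma}

\begin{proof}
  For a walk with two entries, read backwards the run given by
  Lemma~\ref{lm:serial}(2). For a longer walk $x_0,\ldots,x_m$, take
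  rewindings of $x_0,\ldots,x_{m-1}$ and of $x_{m-1},x_m$. Both
  shorten the entry $m-1$ the same number of times. Interleave them so
  that these steps coincide.
\end{proof}

\section{Encoding computations in \cmaelcd}
\label{sec:encoding}

\subsection{Basic ideas and overview of the reduction}

Our formula attaches a label to each history of $a$ and of $b$. It
says which labels neighbours may carry, and it requires certain
neighbours to exist. This forces a walk whose labels spell out a word.
By Lemma~\ref{lm:rewind}, any finite part of that walk can be rewound
to initial states. By Lemma~\ref{lm:nested}, the labels can change
only in restricted ways during the rewinding.

We arrange that the possible changes are the steps of a cellular
automaton that checks the word, and that the labels can be erased only
where the check has succeeded. They have to be erased, because every
initial state of $a$ is a neighbour of every initial state of $b$.
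Since histories are finite, each position of an infinite word must
pass its check in finite time. This allows us to express recurrence.

Several ingredients have precedents. Wrochna \cite{Wro18} simulated
string rewriting by changing the labels of a path one vertex at a
time. Clocks modulo a constant are the usual way of running a cellular
automaton asynchronously \cite{Nak74}. The formula cannot prevent the
automaton from running backwards, and we use determinism to make
backward steps harmless, as Post did \cite{Post47}.

\subsection{From computations to words}

A \emph{trellis automaton} consists of a finite set $Q$, an alphabet
$I \subseteq Q$, a function $f \colon Q \times Q \to Q \setminus I$,
and a set $F \subseteq Q$. We require that $u \in F$ implies $f(u,v)
\in F$. The \emph{diagram} of a finite or infinite word $w = w_0 w_1
\ldots$ over $I$ is given by
\[
W(i,0) = w_i, \qquad W(i,t+1) = f(W(i,t),W(i+1,t)),
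\]
where $W(i,t)$ is defined whenever $i$ and $i+t$ are positions of $w$.
The position $i$ \emph{succeeds} if $W(i,t) \in F$ for some $t$. The
next lemma is a variant of the known fact that trellis automata
recognize the linear context-free languages \cite{CGS84}.

\begin{lemma}
  \label{lm:trellis}
  From a linear grammar for $\Lambda \subseteq I^+$ one can compute a
  trellis automaton in which a position $i$ of a word $w$ succeeds iff
  $w_i \ldots w_{i+t} \in \Lambda$ for some $t$.
\end{lemma}

\begin{proof}
  We may assume that the rules have the forms $Y \to xZ$, $Y \to Zx$,
  and $Y \to x$, with $x \in I$. The \emph{profile} of a non-empty
  word consists of its first letter, its last letter, the set of
  nonterminals that derive it, and a bit telling whether it has a
  prefix in $\Lambda$. For a word of length at least two, the profile
  can be computed from the profile $u$ of the word without its last
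  letter and the profile $v$ of the word without its first letter. In
  particular, the bit is set iff it is set in $u$ or the start symbol
  derives the word.

  Let $Q$ consist of $I$ and all quadruples of this type, a letter
  standing for its own profile. Let $f$ be the computation just
  described, and let $F$ consist of the elements whose bit is set.
\end{proof}

Let $M$ be a nondeterministic Turing machine with initial state $q_0$
and two designated states $q_h$ and $q_r$. A computation of $M$ from
the blank tape is \emph{halting} if it reaches $q_h$, and
\emph{recurrent} if it visits $q_r$ infinitely often. We write a
configuration as a word of tape symbols with the state inserted at the
head, blanks being added when needed. The initial configuration is the
word $q_0$.

Let $I$ consist of the tape symbols, the states, and four new letters
$\star$, $\#$, $\$$, $\dashv$. Let $\Lambda$ consist of the following
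words, where $c$ and $d$ are configurations and $c^\rev$ is the
reversal of $c$:
\begin{description}
\item[W1] $\#\, c\, \$\, d^\rev \#$ and $\$\, c^\rev \#\, d\, \$$,
  where $d$ is a successor of $c$;
\item[W2] $\#\, c\, \$ {\dashv}$ and $\$\, c^\rev \# {\dashv}$, where
  $c$ contains $q_h$;
\item[W3] the words that begin with a tape symbol or a state and end
  with $q_r$ or $\dashv$;
\item[W4] the four words $\star$, $\dashv$, $\#{\dashv}$, and
  $\${\dashv}$.
\end{description}
Since every second configuration is reversed, as in \cite{BB74}, a
linear grammar for $\Lambda$ can be computed from $M$. We fix the
trellis automaton that Lemma~\ref{lm:trellis} gives for it.

A word is \emph{admissible} if it begins with $\star\, \#\, q_0\, \$$
and either is infinite and does not contain $\dashv$, or is finite and
contains $\dashv$ exactly at its last position.

\begin{lemma}
  \label{lm:words}
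  \begin{enumerate}
  \item If $M$ has a halting (respectively, recurrent) computation,
    then there is a finite (respectively, infinite) admissible word in
    which all positions succeed.
  \item If there is an admissible word in which every position
    followed by at least three letters succeeds, then $M$ has a
    halting or a recurrent computation.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (1) For a computation $c_0,c_1,\ldots$, take $\star\, \#\, c_0\,
  \$\, c_1^\rev \#\, c_2\, \$ \ldots$. In the halting case, stop at
  the separator that follows a configuration containing $q_h$, and
  append $\dashv$. The letters of the configurations succeed by W3,
  and the other letters by W1, W2, and W4.

  (2) Suppose that from some position the word reads $\#\, c\, \$$,
  with $c$ a reachable configuration. This is the case at position
  $1$. As $\$$ is not the last letter, the position is followed by at
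  least three letters, so it succeeds. It can do so only by W1 or W2.
  In the case of W2, $M$ has a halting computation. In the case of W1,
  the word reads $\$\, d^\rev \#$ from the next separator, with $d$ a
  successor of $c$, and we repeat the argument there. If W2 never
  applies, the word spells out an infinite computation and does not
  contain $\dashv$. The letters of its configurations can succeed only
  by W3, so $q_r$ occurs infinitely often.
\end{proof}

\subsection{From words to labels}

A position will pass through the times $T = 0,1,2,\ldots$, holding its
entry number $\lfloor T/2 \rfloor$ of the diagram at time $T$. Call a
pair $(T,T')$ of natural numbers \emph{legal} if $T = T' = 0$ or $T -
T' \in \{1,2\}$. Call it \emph{ahead} if $T'$ is even and $T = T'+2$.
Consecutive positions will have legal pairs of times. Times therefore
decrease strictly from left to right until they reach $0$, so a
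position at time $T$ has fewer than $T+1$ active positions to its
right.

Labels record only the \emph{clock} $[T]$, where $[0]$ is a special
symbol $\zz$, and $[T] = T \bmod 4$ for $T > 0$. A pair of clocks is
legal, or ahead, if it comes from such a pair of times. By considering
the cases $\kappa' = \zz$ and $\kappa' \neq \zz$, we see the
following.
\begin{description}
\item[($\dag$)] If $(\kappa,\kappa')$ is legal and $[T'] = \kappa'$,
  then there is exactly one $T$ such that $[T] = \kappa$ and $(T,T')$
  is legal. The pair $(T,T')$ is ahead iff $(\kappa,\kappa')$ is.
\end{description}

\begin{definition}
  A \emph{cell label} is a tuple $\alpha = (p,\kappa,v,u,o)$,
  consisting of a \emph{colour} $p \in \mathbb{Z}_6$, a clock
  $\kappa$, a \emph{value} $v \in Q$, an element $u \in Q$, and a flag
  $o \in \{0,1\}$, such that:
  \begin{itemize}
  \item if $\kappa = \zz$, then $v \in I$;
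  \item if $v = {\dashv}$, then $\kappa = \zz$;
  \item if $o = 1$, then $v \in F$.
  \end{itemize}
  It is \emph{asleep} if $\kappa = \zz$, and \emph{released} if $o =
  1$. For cell labels $\alpha$ and $\beta$, we write $\alpha \lft
  \beta$ if:
  \begin{itemize}
  \item $v_\alpha \neq {\dashv}$, $p_\beta = p_\alpha + 1$, and
    $o_\beta \leq o_\alpha$;
  \item the pair $(\kappa_\alpha,\kappa_\beta)$ is legal;
  \item $v_\alpha = f(u_\beta,v_\beta)$ if this pair is ahead, and
    $v_\alpha = u_\beta$ otherwise.
  \end{itemize}
\end{definition}

Intuitively, $\alpha \lft \beta$ means that $\beta$ may stand
immediately to the right of $\alpha$, and $u_\beta$ is the copy that
$\beta$ keeps of the value on its left.

The cell labels of even colour belong to $a$, and those of odd colour
belong to $b$. Each of the two agents also has its own copies of two
\emph{blank} labels, $\circ$ and $\bullet$. A label of $a$ and a label
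of $b$ are \emph{compatible} if one of the following holds:
\begin{itemize}
\item they are cell labels related by $\lft$ in one of the two orders;
\item one is $\circ$, and the other is blank or released;
\item one is $\bullet$, and the other is a cell label with value
  $\dashv$.
\end{itemize}

\begin{definition}
  A \emph{labeling} of an a.m.p.\ system assigns to each history of
  $a$ and of $b$ a label of that agent, so that:
  \begin{description}
  \item[L1] neighbours have compatible labels;
  \item[L2] a history with a cell label $\alpha$ has a neighbour
    labeled by $\circ$ or by some $\beta \lft \alpha$;
  \item[L3] a history with a cell label $\alpha$ has a neighbour
    labeled by $\bullet$ if $v_\alpha = {\dashv}$, and a neighbour
    labeled by some $\beta$ with $\alpha \lft \beta$ otherwise.
  \end{description}
\end{definition}

\subsection{The formula}

We regard labels as atoms. Let $\vp$ be the conjunction of the
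following formulae and of their counterparts with $a$ and $b$
exchanged:
\begin{itemize}
\item a Boolean formula saying that exactly one label of $a$ holds;
\item $\alpha \to \K_a \alpha$, for each label $\alpha$ of $a$;
\item $\neg(\alpha \wedge \beta)$, for incompatible labels $\alpha$ of
  $a$ and $\beta$ of $b$;
\item $\alpha \to (\Poss_a \lambda_\alpha \wedge \Poss_a
  \lambda'_\alpha)$, for each cell label $\alpha$ of $a$, where
  $\lambda_\alpha$ and $\lambda'_\alpha$ are the disjunctions of the
  labels of $b$ allowed in L2 and in L3, respectively.
\end{itemize}
By Lemma~\ref{lm:serial}(3), $\C_\Sigma \vp$ holds in a system iff the
valuation of these atoms describes a labeling.

For an admissible word $w$, put $\iota_i = (i \bmod 6, \zz, w_i,
w_{i-1}, o_i)$, where $w_{-1} = \star$, $o_0 = 1$, and $o_i = 0$ for
$i > 0$. These are cell labels, since $\star \in F$, and $\iota_i \lft
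\iota_{i+1}$. The first four of them do not depend on $w$. We define
\[
\psi = \iota_0 \wedge \iota_1 \wedge \Poss_b (\iota_2 \wedge \Poss_a
\iota_3), \qquad \theta_M = \C_\Sigma \vp \wedge \psi .
\]
The formula $\theta_M$ is computable from $M$.

\section{Soundness, completeness, and complexity}
\label{sec:correct}

\emph{Soundness} of the reduction means that a system satisfying
$\theta_M$ yields a halting or recurrent computation. We first show
how L2 and L3 restrict the labels of histories whose sets of
neighbours are nested.

\begin{lemma}
  \label{lm:rigid}
  In a labeling, let $x$ and $x'$ be histories of the same agent with
  $N(x) \subseteq N(x')$. Suppose that they carry cell labels $\gamma$
  and $\delta$, which are not both released. Then $p_\gamma =
  p_\delta$. Moreover, either both labels have value $\dashv$, or
  there is $\beta$ with $\gamma \lft \beta$ and $\delta \lft \beta$.
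\end{lemma}

\begin{proof}
  The label of every neighbour of $x$ is compatible with both $\gamma$
  and $\delta$, so it is not $\circ$. By L2, some $\beta_0 \lft
  \gamma$ is compatible with $\delta$.

  Suppose that $v_\gamma = {\dashv}$. By L3, $\bullet$ is compatible
  with $\delta$, so $v_\delta = {\dashv}$. Then $\delta \lft \beta_0$
  is impossible. Hence $\beta_0 \lft \delta$, and the colours agree.

  Otherwise, by L3, some $\beta$ with $\gamma \lft \beta$ is
  compatible with $\delta$. So $p_\delta$ differs by one from both
  $p_\gamma - 1$ and $p_\gamma + 1$ in $\mathbb{Z}_6$. Hence $p_\delta
  = p_\gamma$, and therefore $\delta \lft \beta$.
\end{proof}

\begin{theorem}[Soundness]
  \label{thm:sound}
  If $\theta_M$ is satisfiable in an a.m.p.\ system, then $M$ has a
  halting or a recurrent computation.
\end{theorem}

\begin{proof}
  The system has a labeling, and $\psi$ provides a walk
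  $x_0,x_1,x_2,x_3$ labeled $\iota_0,\ldots,\iota_3$. Using L3, extend
  it to the right, with consecutive labels related by $\lft$, until a
  label with value $\dashv$ appears, or forever if none does. If
  $\alpha \lft \beta$ and $\alpha$ is asleep, then so is $\beta$.
  Hence all these labels are asleep, and their values form an
  admissible word $w$.

  By Lemma~\ref{lm:words}(2), it suffices to derive a contradiction
  from the assumption that some position $j$ is followed by at least
  three letters and does not succeed. Let $\ell$ be the number of
  events in $x_j$. Let $m$ be the last position if $w$ is finite, and
  let $m = j + 2\ell + 3$ otherwise. In both cases $m \geq j+3$. We
  shall rewind the walk $x_j,\ldots,x_m$, and we first define a
  property of its labels that the rewinding preserves.

  A \emph{row} is a sequence of cell labels $\alpha_j \lft \cdots \lft
  \alpha_m$ in which $\alpha_i$ has colour $i \bmod 6$, and $\alpha_m$
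  is asleep with value $w_m$. By ($\dag$), a row determines unique
  times $T_j,\ldots,T_m$ such that $[T_i]$ is the clock of $\alpha_i$
  and consecutive times form legal pairs; here $T_m = 0$. For $j \leq
  i \leq m$, let $t_i = \lfloor T_i/2 \rfloor$ and let $v_i$ be the
  value of $\alpha_i$. For the positions $i > m$, let $t_i = 0$ and
  $v_i = w_i$. The $t_i$ are non-increasing, and $i + t_i \leq m$ for
  $i \leq m$. So the equations
  \[
  W'(i,t_i) = v_i, \qquad W'(i,t+1) = f(W'(i,t),W'(i+1,t)) \quad (t
  \geq t_i)
  \]
  define $W'(i,t)$ whenever $i \geq j$, $t \geq t_i$, and $i+t$ is a
  position. We call $W'$ the \emph{forecast} of the row, and we call
  the row \emph{failing} if no $W'(j,t)$ belongs to $F$. In a failing
  row $v_j \notin F$. So $\alpha_j$ is not released, and by the
  definition of $\lft$ no $\alpha_i$ is released.

  \smallskip\noindent\emph{Claim.} Every walk in a rewinding of
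  $x_j,\ldots,x_m$ is labeled by a failing row. Moreover, $T_j$
  changes only when the entry $j$ is shortened, and then by at most
  $2$.

  \smallskip We argue by induction along the rewinding. At the start
  all times are $0$, and the forecast agrees with the diagram of $w$,
  so the row is failing. Now let the current walk be labeled by a
  failing row $\alpha_j,\ldots,\alpha_m$. By the second part of the
  Claim for the earlier steps, $T_j \leq 2\ell$. Suppose that the
  entry $i$ is shortened, and let $\alpha'$ be its new label.

  The entry $i$ is next to an entry with index in $\{j,\ldots,m-1\}$.
  The label of that entry is not released and does not have value
  $\dashv$, so by L1 the label $\alpha'$ is not blank. By
  Lemmas~\ref{lm:nested} and~\ref{lm:rigid}, $\alpha'$ has the same
  colour as $\alpha_i$. Then L1 gives $\alpha_{i-1} \lft \alpha'$ if
  $i > j$, and $\alpha' \lft \alpha_{i+1}$ if $i < m$. There are two
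  cases.

  \emph{Case $i = m$.} If $w$ is finite, then $\alpha_m$ has value
  $\dashv$. By Lemma~\ref{lm:rigid} so has $\alpha'$, which is
  therefore asleep. If $w$ is infinite, then $T_{m-1} = 0$, because
  $T_j \leq 2\ell$ and times decrease strictly until they reach $0$.
  So $\alpha_{m-1}$ is asleep, and hence so is $\alpha'$.
  Lemma~\ref{lm:rigid} gives $\beta$ with $\alpha_m \lft \beta$ and
  $\alpha' \lft \beta$. As $\alpha_m$ and $\alpha'$ are asleep, both
  have the value $u_\beta$. Either way, we obtain a row with the same
  times and values as before.

  \emph{Case $i < m$.} The new labels form a row, and the times to the
  right of $i$ are unchanged. The old and the new time at $i$ both lie
  between $T_{i+1}$ and $T_{i+1}+2$, so they differ by at most $2$. If
  $i > j$, the old and the new time at $i-1$ have the same clock. They
  are therefore both $0$, or both positive and congruent modulo $4$.
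  In the latter case each exceeds the corresponding time at $i$ by $1$
  or $2$, so they differ by at most $3$. Hence they are equal, and by
  ($\dag$) all times to the left of $i$ are unchanged.

  Thus, of the data defining the forecast, only $(t_i,v_i)$ can have
  changed. Let $u$ be the fourth component of $\alpha_{i+1}$. If
  $T_{i+1} = 2t+1$, then $(t_i,v_i) = (t+1,u)$ in both rows. If
  $T_{i+1} = 2t$, then in each of the two rows $(t_i,v_i)$ is one of
  \[
  (t,u) \qquad \text{and} \qquad (t+1, f(u,v_{i+1})).
  \]
  Since $t_{i+1} = t$, the forecast obtained from the second pair is
  the forecast obtained from the first with the entry $(i,t)$ removed.
  For $i > j$ this does not affect the entries $W'(j,\cdot)$. For $i =
  j$ it does not affect whether one of them lies in $F$, since $u \in
  F$ implies $f(u,v_{i+1}) \in F$. So the new row is failing, and the
  Claim is proved.

  \smallskip By Lemma~\ref{lm:rewind} and the Claim, some walk of
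  initial states is labeled by a row. Its entries $j$ and $j+3$ belong
  to different agents, so they are neighbours by
  Lemma~\ref{lm:serial}(1). But their colours differ by $3$, which
  contradicts L1.
\end{proof}

\emph{Completeness} means that a halting or recurrent computation
yields a system satisfying $\theta_M$. Fix an admissible word $w$ in
which all positions succeed. If $w$ is finite, let $m$ be its last
position. The \emph{cells} are $-1$, the positions of $w$, and, if $w$
is finite, $m+1$. Even cells belong to $a$, and odd cells to $b$.

A \emph{stage} assigns to each cell a label of its agent, so that
adjacent cells have compatible labels and, whenever the cell $i$ has a
cell label, the label of $i-1$ is as required in L2 and the label of
$i+1$ is as required in L3. Let $\sigma_0$ be the stage that assigns
$\circ$ to $-1$, $\iota_i$ to each position $i$, and $\bullet$ to
$m+1$ if $w$ is finite. We first erase $\sigma_0$ one change at a
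time, and then build a protocol that performs these changes in
reverse.

\begin{lemma}
  \label{lm:stages}
  There is a sequence of stages $\sigma_0,\sigma_1,\ldots$, finite if
  $w$ is finite, in which consecutive stages differ at exactly one
  cell, and every cell changes finitely often and ends with the label
  $\circ$.
\end{lemma}

\begin{proof}
  For a position $i$ and a time $T$, where $T \leq 2(m-i)$ if $w$ is
  finite, put
  \[
  \alpha(i,T,o) = \bigl( i \bmod 6,\ [T],\ W(i,\lfloor T/2 \rfloor),\
  W(i-1,\lceil T/2 \rceil),\ o \bigr),
  \]
  reading $W(-1,t)$ as $\star$. This is a cell label, provided that
  its value is in $F$ when $o = 1$, and $\iota_i = \alpha(i,0,o_i)$.
  If $(T,T')$ is legal and $o' \leq o$, then $\alpha(i,T,o) \lft
  \alpha(i+1,T',o')$. Indeed, for a pair that is ahead the condition
  on values is the recursion defining $W$, and for any other legal
  pair $\lfloor T/2 \rfloor = \lceil T'/2 \rceil$.

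  We proceed in phases, one for each position $i$ that is not the
  last. At the start of phase $i$, the cells below $i$ have the label
  $\circ$. Each position $h \geq i$ has a label $\alpha(h,T_h,o)$,
  which is released only for $h = i$. Consecutive times form legal
  pairs, and $T_m = 0$ if $w$ is finite. The stage $\sigma_0$ is of
  this form for $i = 0$.

  A \emph{tick} takes the least $h \geq i$ such that $h+1$ is a
  position and $T_h - T_{h+1} < 2$, and increases $T_h$ by one. All
  pairs remain legal, and a value in $F$ remains in $F$, so the result
  is a stage. We claim that after finitely many ticks the value of the
  cell $i+1$ is in $F$. If $w$ is infinite, a tick is always possible.
  Each tick increases the sum of the times, and this sum is bounded in
  terms of $T_{i+1}$. So $T_{i+1}$ grows without bound. If $w$ is
  finite, ticks are possible until $T_h = 2(m-h)$ for all $h \geq i$,
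  and then the cell $i+1$ holds its last entry of the diagram. In both
  cases the claim follows, since the position $i+1$ succeeds.

  We then release the cell $i+1$, and next change the label of the
  cell $i$ to $\circ$. Both changes produce stages, and this ends
  phase $i$. If $w$ is finite, after the last phase we change the cell
  $m$, and then the cell $m+1$, to $\circ$. Each phase is finite and
  phase $i$ changes no cell below $i$, so every cell changes finitely
  often.
\end{proof}

\begin{theorem}[Completeness]
  \label{thm:complete}
  If $M$ has a halting computation, then $\theta_M$ is satisfiable in
  a plain system. If $M$ has a recurrent computation, then $\theta_M$
  is satisfiable in an a.m.p.\ system. In both cases one environment
  state suffices.
\end{theorem}

\begin{proof}
  Take $w$ from Lemma~\ref{lm:words}(1), and the stages from
  Lemma~\ref{lm:stages}. The initial states of $a$ and $b$ will be
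  their cells, and every other agent will have one initial state. Each
  cell $i$ will have a finite program, whose prefixes we call
  $i$-histories. We shall label them so that the following hold.
  \begin{description}
  \item[(i)] If an $i$-history and an $i'$-history are neighbours,
    then their labels are $\sigma(i)$ and $\sigma(i')$ for one and the
    same stage $\sigma$. Moreover, either both labels are $\circ$, or
    $|i-i'| = 1$.
  \item[(ii)] If $|i-i'| = 1$, then there is a run in which the
    programs of $i$ and $i'$ are both completed.
  \item[(iii)] The complete program of $i$ is labeled $\sigma_0(i)$.
  \end{description}
  This suffices. Indeed, L1 follows from (i). By (ii), for a position
  $i$ every $i$-history has a neighbour among the $(i-1)$-histories
  and a neighbour among the $(i+1)$-histories. By (i) and the
  definition of a stage, these neighbours witness L2 and L3. Finally,
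  by (ii) and (iii), $\psi$ holds at a global state containing the
  complete programs of the cells $0$ and $1$.

  \emph{The halting case.} The stages are $\sigma_0,\ldots,\sigma_k$,
  and $\sigma_k$ assigns $\circ$ to every cell. Apply
  Lemma~\ref{lm:filter} with this $k$. Let $\sim$ relate two cells iff
  they are adjacent, and let it hold for all pairs involving another
  agent. Label an $i$-history of level $t$ by $\sigma_{k-t}(i)$. Then
  (ii) and (iii) hold by Lemma~\ref{lm:filter}(2).

  To check (i), take two neighbours. If both have level $0$, both
  labels are $\circ$ and come from $\sigma_k$. Otherwise their cells
  are adjacent, by Lemma~\ref{lm:filter}(3). By
  Lemma~\ref{lm:filter}(1), their labels come from equal or
  consecutive stages. Consecutive stages differ at only one cell, so
  one of these stages provides both labels.

  \emph{The recurrent case.} Call the passage from $\sigma_{\tau-1}$
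  to $\sigma_\tau$ \emph{step} $\tau$. The program of the cell $i$ has
  one event for each of the finitely many steps that change one of the
  cells $i-1$, $i$, $i+1$, taken in \emph{decreasing} order of $\tau$.
  The event is the receipt of the message $\tau$ if step $\tau$
  changes the cell $i$, and the sending of $\tau$ otherwise. All
  messages pass between $a$ and $b$, and the other agents have no
  events. Label an $i$-history by $\circ$ if it has received nothing,
  and by $\sigma_{\tau-1}(i)$ if $\tau$ is the last message it has
  received. Then (iii) holds.

  If $|i-i'| = 1$, every message received in one of the two programs
  is sent in the other. So the two programs can be run together in
  decreasing order of messages, with each send before the matching
  receive. This gives (ii).

  To check (i), let an $i$-history $x$ and an $i'$-history $y$ be
  neighbours. If neither has received anything, both labels are
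  $\circ$, as they are at all sufficiently late stages. Otherwise, let
  $\tau$ be the least message received by either of them, say by $x$.
  Then step $\tau$ changes the cell $i$, and $y$ has sent $\tau$, so
  $|i-i'| = 1$. Both histories contain all the events of their
  programs with messages $\geq \tau$, and neither has received a
  smaller message. Thus each has received exactly those $\tau' \geq
  \tau$ for which step $\tau'$ changes its cell. Their labels are
  therefore $\sigma_{\tau-1}(i)$ and $\sigma_{\tau-1}(i')$.
\end{proof}

We can now determine the complexity of the logic. We use Harel's
theorem \cite{Har86} that it is $\Sigma^1_1$-complete to decide
whether a nondeterministic Turing machine has a computation from the
blank tape that visits a designated state infinitely often.

\begin{theorem}
  \label{thm:main}
  For every finite set $\Sigma$ of at least two agents, validity of
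  \cmaelcd-formulae in a.m.p.\ systems is $\Pi^1_1$-complete. It is
  $\Pi^1_1$-hard already for formulae $\C_\Sigma \vp \to \neg \psi$ in
  which $\vp$ and $\psi$ contain no modalities other than $\K_a$ and
  $\K_b$, and have modal depth one and two, respectively.
\end{theorem}

\begin{proof}
  Consider machines $M$ in which $q_h$ is a new state that is never
  entered. By Theorems~\ref{thm:sound} and~\ref{thm:complete},
  $\theta_M$ is satisfiable iff $M$ has a recurrent computation. This
  gives the lower bound.

  For the upper bound, let $\theta$ hold at a global state $g$ of some
  system. Choose a countable set $E' \subseteq E$ and countable
  prefix-closed sets $V'_c \subseteq V_c$, for $c \in \Sigma$, that
  contain the components of $g$ and are closed under witnesses. By
  this we mean that, whenever a global state with components in these
  sets falsifies a subformula $\D_A \chi$ or $\C_A \chi$ of $\theta$,
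  some accessible global state falsifying $\chi$ also has its
  components in them. Such sets are obtained in $\omega$ steps.

  A run leading to a global state uses only prefixes of its histories,
  and may keep the environment constant. So the global states of the
  smaller system are exactly the old global states with components in
  the chosen sets. By induction, the two systems agree there on the
  subformulae of $\theta$. For $\C_A$ with $|A| \geq 2$ we use
  Lemma~\ref{lm:serial}(3) in both systems, and for $|A| = 1$ the
  operator $\C_A$ coincides with $\D_A$.

  Thus $\theta$ is satisfiable iff it is satisfiable in a countable
  system. Such a system is coded by a set of natural numbers, and the
  truth of $\theta$ at some global state is arithmetical in the code
  together with the truth sets of the subformulae of $\theta$. Hence
  satisfiability is in $\Sigma^1_1$.
\end{proof}

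\begin{theorem}
  \label{thm:classes}
  Let $\mathcal{C}$ be a class of a.m.p.\ systems for a fixed set of
  at least two agents, containing all plain systems with one
  environment state. Then validity in $\mathcal{C}$ is $\Pi^0_1$-hard,
  already for formulae of the form in Theorem~\ref{thm:main}. Hence
  the logic of $\mathcal{C}$ is not recursively enumerable. For the
  class of finite systems, and for the class of plain systems,
  validity is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
  Consider machines $M$ in which $q_r$ is a new state that is never
  entered. By Theorems~\ref{thm:sound} and~\ref{thm:complete},
  $\neg\theta_M$ is valid in $\mathcal{C}$ iff $M$ has no halting
  computation. For the last statement, note that the finite systems,
  and the plain ones, can be enumerated up to isomorphism, with
  valuations restricted to the atoms of the input. A formula can be
  evaluated effectively in each of them.
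\end{proof}

\section{Concluding remarks}
\label{sec:concluding}

We have shown that, for two or more agents, common knowledge separates
satisfiability in Kripke models from implementability by asynchronous
message passing. Without common knowledge, and with an environment,
the two problems coincide. With it, the first is decidable in
exponential time, while the second is $\Sigma^1_1$-complete and
remains undecidable for finite protocols. Consequently, no effective
set of additional tableau rules or axioms can adapt the calculi of
\cite{GS09} and \cite{AGS13} to a.m.p.\ systems. The lower bounds pass
to every extension of the language, including the temporal ones.

The proofs use two features of the model. A step of a process never
both receives and sends, which gives Lemma~\ref{lm:nested}; and a
process may postpone a receive, as the processes in our protocols do.
We have not treated systems in which a process must accept any message
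at any moment. We also leave open the exact degree of validity over
all, possibly infinite, FIFO systems, for which
Theorem~\ref{thm:classes} gives only $\Pi^0_1$-hardness.

\appendix

\section{Example}
\label{sec:example}

Let $\Sigma = \{a,b\}$, and keep only the colours from our labels.
Take atoms $P_i$ for $i \in \mathbb{Z}_6$, and let $c(i)$ be $a$ for
even $i$ and $b$ for odd $i$. Let $\chi$ say that exactly one even
atom and exactly one odd atom hold, and that, for every $i$,
\[
P_i \to \bigl( \K_{c(i)} P_i \wedge (P_{i-1} \vee P_{i+1}) \wedge
\Poss_{c(i)} P_{i-1} \wedge \Poss_{c(i)} P_{i+1} \bigr).
\]
Thus the agents hold adjacent colours, and neither knows on which side
of its own colour the other's lies. The formula $\C_\Sigma \chi$ holds
in the six-state model whose states are the edges of a hexagon, where
$a$ sees the even endpoint and $b$ the odd one. By
Theorem~\ref{thm:cfree}, for every $d$ there is a plain system with a
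global state at which $\chi$ is mutual knowledge to depth $d$.

Nevertheless, $\neg \C_\Sigma \chi$ is valid in a.m.p.\ systems.
Suppose that $\chi$ holds at all global states. The neighbours of a
history of colour $i$ then have exactly the colours $i-1$ and $i+1$,
so all six colours occur. By Lemma~\ref{lm:nested}, $x$ and $x^-$
always have the same colour. Hence there are initial states of colours
$0$ and $3$. By Lemma~\ref{lm:serial}(1) they occur together in a
global state, and $\chi$ fails there.

\end{document}
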